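# Efficiency of Gaussian quasi-likelihood for aggregated count time series, uniformly in the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study count time series that are sums of $N$ independent copies of a stationary process. Examples are INAR and INGARCH models with large innovations and populations of Markov chains observed in aggregate. The summand is assumed to be smoothly parametrized, to have all moments and short memory, and to satisfy an aperiodicity condition. We prove that polynomials of degree $k$ in $T$ observations carry all the Fisher information except $O(TN^{1-k})$, for every $N$ and $T$. Suppose that the mean is a free parameter and that the autocovariances identify the others. The Gaussian quasi-maximum likelihood estimator is then asymptotically equivalent to the exact maximum likelihood estimator as $N$ and $T$ diverge at arbitrary relative rates. Its loss of efficiency is $O(1/N)$, with a coefficient given explicitly by the bispectrum. For INAR($p$) models, the same equivalence and a similar formula hold for the restricted pseudo-variance estimator of Armillotta and Gorgi.

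*Keywords:* Aggregated counts, Fisher information, integer-valued autoregressions, local asymptotic normality, quasi-maximum likelihood.

*JEL codes:* C13, C22, C25.

## 1 Introduction

Many models for count time series have a simple mean and autocovariance function but a difficult likelihood. In INteger-valued AutoRegressive (INAR) models the transition probabilities are multiple convolutions (Pedeli et al., 2015). With under-reporting, or when only the totals of a population of Markov chains are recorded (Kalbfleisch et al., 1983), one must also sum over hidden paths. A common remedy is to maximize a Gaussian quasi-likelihood. Norlyk (2026) proves consistency and asymptotic normality of this estimator under general mixing conditions. Such results do not say how much information the estimator discards.

Armillotta and Gorgi (2023) introduced Pseudo-Variance Quasi-Maximum Likelihood Estimators (PVQMLEs), in which the variance of the Gaussian criterion may be tied to the mean by parameter restrictions. They proved that the restrictions improve on weighted least squares in a scalar special case. In their simulations of a Poisson INAR(1) model, the fully restricted estimator did much more: it was practically as accurate as the Maximum Likelihood Estimator (MLE). They explained this heuristically by the accuracy of saddlepoint approximations at large counts, and conjectured that other models behave similarly.

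The available theory does not settle this question. The closest result is due to Goodman (2022), who compares saddlepoint and normal approximations with the exact MLE for a sum of many independent vectors. There the dimension, and hence the length of the series, is fixed, and the joint limit is explicitly excluded. Drost et al. (2008) give the efficiency theory of parametric INAR($p$) models at a fixed level of the counts. Fisher (1941) computed the efficiency of moment estimators for independent negative binomial data. Balanov et al. (2026) show that moment estimators are nearly efficient in Gaussian latent-variable models with a weak signal, for independent observations of fixed dimension and with the two limits taken in sequence. Central limit theorems for Fisher information (Johnson and Barron, 2004; Bobkov et al., 2014) concern the location information of a density.

In this paper we prove the conjectured efficiency for sums of $N$ independent copies of an integer-valued process, under the smoothness, moment, short-memory and aperiodicity conditions A1–A3 below. The process need not be Markov, linear or infinitely divisible. There are three main results.

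1. The exact score is within $C\sqrt T\,N^{(1-k)/2}$ of a polynomial of degree $k$ in the data. The constant depends on neither $N$ nor $T$.
2. If the first two moments identify the parameter, the Gaussian estimator and the exact MLE are asymptotically equivalent whenever $N\to\infty$ and $T\to\infty$. No relation between $N$ and $T$ is needed.
3. Under the same conditions, the excess of the sandwich covariance over the Cramér–Rao bound has an explicit term of order $1/N$. This extends the leading term of Fisher's formula to time series.

The difficulty is the uniformity in $T$. A long series can in general be distinguished from a Gaussian one, however large the counts, so no normal approximation of its joint law is available. We work instead with conditional expectations given the entire series. The main lemma shows that a local function of a few summands that is orthogonal to low-degree polynomials is almost invisible in the sum. Its proof combines an exchangeable pair in the manner of Stein (1986) with the Bernoulli part decomposition of McDonald (1979).

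Section 2 describes the model and the estimators. Section 3 contains the approximation of the score and the equivalence with the MLE. Section 4 computes the loss of efficiency, and Section 5 concludes. All proofs are in Appendix A.

## 2 Specification and estimation

### 2.1 Model and estimators

Let $\{\xi_s\}_{s\in\mathbb Z}$ be iid noise variables with density $\varphi_\theta$ with respect to a $\sigma$-finite measure on a standard Borel space. Let $\Phi$ be an integer-valued measurable map that does not depend on $\theta$. We observe $Y=(Y_1,\dots,Y_T)'$, where

$$
Y_t=\sum_{i=1}^N X_t^i,\qquad X_t^i=\Phi\big((\xi^i_{t+s})_{s\in\mathbb Z}\big),\tag{1}
$$

and $\xi^1,\xi^2,\dots$ are independent copies of $\xi$. We drop the superscript for a generic copy.

The parameter is $\theta=(\mu,\vartheta')'$, with $\mu=\mathrm E_\theta X_t$. It ranges over a compact set $\Theta\subset\mathbb R^d$, and the model is defined on an open neighbourhood $\Theta^+$ of $\Theta$. The true value is $\theta_0$.

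Write $\gamma_\theta$ for the autocovariance function of $X$, $\Sigma_\theta$ for its $T\times T$ covariance matrix, and $f_\theta(x)=\sum_j\gamma_\theta(j)e^{-\mathrm ijx}$. The exact likelihood is $\pi_\theta(y)=\mathrm P_\theta(Y=y)$. Its score is $S(\theta)=\partial_\theta\log\pi_\theta(Y)$, and $\hat\theta_{ML}$ is any maximizer over $\Theta$. The Gaussian quasi-likelihood is

$$
L_T(\theta)=-\frac1{2T}\Big\{\log\det\Sigma_\theta+\frac1N(Y-N\mu\mathbf 1)'\Sigma_\theta^{-1}(Y-N\mu\mathbf 1)\Big\}.\tag{2}
$$

Its score is $G(\theta)=T\partial_\theta L_T(\theta)$, and $\hat\theta_G$ is any maximizer over $\Theta$. By the prediction error decomposition, (2) has the form of a restricted pseudo-variance criterion. The mean is the best linear predictor, and the pseudo-variance is its non-random mean squared error.

### 2.2 Examples

**Example 1 (INAR models).** Consider

$$
Y_t=a_1\circ Y_{t-1}+\dots+a_p\circ Y_{t-p}+\varepsilon_t,\tag{3}
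$$

with independent thinnings. The counting variables at lag $j$ have law $F_{j,\theta}$, with mean $a_j$ and variance $b_j$. The innovation law is the $N$-fold convolution of a law $F_{0,\theta}$ with mean $\omega_1=\mu(1-\sum_ja_j)$ and variance $\omega_2$. Poisson, negative binomial and binomial innovations have this form.

By the branching property, $Y$ is a sum of $N$ independent INAR processes. The noise $\xi_s$ consists of the family trees of the immigrants of time $s$. The restricted PVQMLE $\hat\theta_R$ of Armillotta and Gorgi (2023) maximizes over $\Theta$

$$
-\frac1{2T}\sum_{t>p}\Big\{\log\nu_t+\frac{(Y_t-\lambda_t)^2}{\nu_t}\Big\},\quad
\lambda_t=N\omega_1+\sum_ja_jY_{t-j},\quad \nu_t=N\omega_2+\sum_jb_jY_{t-j},\tag{4}
$$

where all coefficients are functions of $\theta$.

**Example 2 (INGARCH models and under-reporting).** Let $Y_t$ be conditionally Poisson with mean $\lambda_t=N\omega+\alpha Y_{t-1}+\beta\lambda_{t-1}$. This is a branching process with Poisson immigration and a Poisson($\alpha\beta^{j-1}$) number of offspring at lag $j$ (see Kirchner, 2016), so it has the form (1). Here and in Example 1, the form (1) is preserved if each individual is recorded independently with probability $\varrho$.

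**Example 3 (double-bounded counts).** Let $X_t=\phi(M_t)$, where $M$ is a stationary finite Markov chain and $\phi$ is integer-valued. Only the total over $N$ chains is observed. Two states give the binomial AR(1) model. With more states, $Y$ is in general not Markov.

## 3 Asymptotic theory

We write $\|\cdot\|_q$ for the $L^q$ norm under $\mathrm P_\theta$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. Constants $C$ never depend on $t$, $N$, $T$ or $\theta\in\Theta^+$.

Let $\mathrm E_{t,r}$ denote conditional expectation given all $\xi^i_s$ with $|s-t|\le r$. An array $(v_t)_{1\le t\le T}$ of functions of the noise, possibly depending on $N$, $T$ and $\theta$, is called *local* if for all $q\ge2$ and $\tau>0$

$$
\|v_t\|_q\le C_q,\qquad \|v_t-\mathrm E_{t,r}v_t\|_q\le C_{q,\tau}\,r^{-\tau}\quad(r\ge1).
$$

We make the following assumptions.

**A1.** The density $\varphi_\theta$ is positive and continuously differentiable in $\theta$. With $h_\theta=\partial_\theta\log\varphi_\theta$, we have $\|h_\theta(\xi_0)\|_q+\|X_0\|_q\le C_q$ for all $q$.

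**A2.** There are functions $\Phi_r$ of $(\xi_{-r},\dots,\xi_r)$, not depending on $\theta$, such that $\mathrm P_\theta(X_0\ne\Phi_r)\le C_\tau r^{-\tau}$ for all $\tau$.

**A3.** There are $\delta>0$ and local $\{0,1\}$-valued arrays $w,B$, both functions of $\xi$, such that $\mathrm P_\theta(w_t=1)\ge\delta$. Given $(X_t-w_tB_t,w_t)_{t\le T}$, the variables $B_t$ with $w_t=1$ are iid Bernoulli($1/2$).

**A4.** The derivatives of $f_\theta(x)$ in $\theta$ up to order three are bounded and jointly continuous. The point $\theta_0$ is interior to $\Theta$, and it is the only $\theta\in\Theta$ with $\mu=\mu_0$ and $f_\theta=f_{\theta_0}$. The matrix

$$
J_\vartheta=\frac1{4\pi}\int_{-\pi}^{\pi}\partial_\vartheta\log f_{\theta_0}(x)\,\partial_\vartheta\log f_{\theta_0}(x)'\,dx
$$

is positive definite.

Assumption A2 is a short-memory condition. Assumption A3 is an aperiodicity condition: with positive probability, one count can move by one unit while the others stay fixed. The noise may include auxiliary uniform variables for this purpose. Assumption A4 says that the first two moments identify the parameter. None of the assumptions involves the likelihood of $Y$.

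Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in $Y_1,\dots,Y_T$.

**Theorem 1.** *Assume A1–A3. For every integer $k\ge0$ and every $q\ge2$ there is a constant $C$ such that, for all $N,T\ge1$, all $\theta\in\Theta^+$ and every coordinate $S_l$ of the score,*

$$
\inf_{P\in\mathcal P_k}\|S_l(\theta)-P\|_q\le C\sqrt T\,N^{(1-k)/2}.
$$

The optimal estimating function of degree $k$ is the $L^2$ projection of $S$ on $\mathcal P_k$. By Theorem 1, its information differs from the Fisher information by $O(TN^{1-k})$. For $k=2$ the projection can be replaced by the Gaussian score. Put $D=\mathrm{diag}(\sqrt{NT},\sqrt T,\dots,\sqrt T)$.

**Corollary 1.** *Assume A1–A3. For all $N,T\ge1$, $\theta\in\Theta^+$ and $q\ge2$,*

$$
\mathrm E_\theta\big|D^{-1}\{S(\theta)-G(\theta)\}\big|^2\le C/N,\qquad \|D^{-1}S(\theta)\|_q\le C_q .
$$

The uniformity in $T$ can fail without A3. Take the one-parameter model $X_t=\xi_t-\xi_{t-1}$ with Bernoulli($\vartheta$) noise. The Gaussian score has variance $O(T)$, uniformly in $N$. For fixed $N$, however, the partial sums of $Y$ eventually have range $N$, and then every $\sum_i\xi^i_t$ can be recovered. The Fisher information per observation therefore tends to $N/\{\vartheta(1-\vartheta)\}$ as $T\to\infty$.

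For the estimators, let $J=\mathrm{diag}(1/f_{\theta_0}(0),J_\vartheta)$ and $\Xi=D^{-1}G(\theta_0)$.

**Theorem 2.** *Assume A1–A4, and let $N\to\infty$ and $T\to\infty$ at arbitrary rates. Under $\theta_0$, $\Xi\xrightarrow{d}\mathcal N(0,J)$ and, for bounded $u\in\mathbb R^d$,*

$$
\log\frac{\pi_{\theta_0+D^{-1}u}(Y)}{\pi_{\theta_0}(Y)}=u'\Xi-\tfrac12u'Ju+o_p(1).\tag{5}
$$

*Moreover,*

$$
D(\hat\theta_{ML}-\theta_0)=J^{-1}\Xi+o_p(1),\qquad D(\hat\theta_G-\theta_0)=J^{-1}\Xi+o_p(1).\tag{6}
$$

Thus the exact experiment is locally asymptotically normal, with the Gaussian quasi-score as central sequence. It follows that $\hat\theta_G$ is regular and efficient in the sense of the convolution theorem (van der Vaart, 1998, Ch. 8). By contiguity, Wald tests of smooth restrictions on $\vartheta$ have the same local power whether they use $\hat\theta_G$ or $\hat\theta_{ML}$.

### 3.1 Integer-valued autoregressive models

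For model (3) we use the following condition, in which $c>0$ is a constant.

**A5.** The probability functions of $F_{0,\theta},\dots,F_{p,\theta}$ are continuously differentiable in $\theta$, with supports that do not depend on $\theta$. Each moment of these laws and of their scores is bounded on $\Theta^+$. The law $F_{0,\theta}$ gives mass at least $c$ to each of two fixed consecutive integers. Also $\sum_ja_j\le1-c$ and $b_j\ge c$. The functions $a_j,b_j,\omega_2$ have bounded continuous derivatives up to order three.

**Proposition 1.** *Under A5, model (3) satisfies A1–A3. So does the INGARCH model if $\omega,\alpha,\beta,1-\alpha-\beta\in[c,1/c]$. Both statements remain true with under-reporting if $\varrho\in[c,1-c]$. Here $\omega,\alpha,\beta,\varrho$ are assumed to have bounded continuous derivatives in $\theta$.*

In model (3),

$$
f_\theta(x)=\frac{\sigma^2}{|1-\sum_ja_je^{-\mathrm ijx}|^2},\qquad \sigma^2=\omega_2+\mu\sum_jb_j .
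$$

Assumption A4 therefore asks that $(a_1,\dots,a_p,\sigma^2)$ identify $\vartheta_0$ at $\mu=\mu_0$, with a derivative of full column rank. It holds at interior points for binomial, Poisson or geometric thinning with Poisson or negative binomial innovations. It fails if $b_j$ and $\omega_2$ are both left free.

**Theorem 3.** *In model (3), assume A4 and A5. If $N\to\infty$ and $T\to\infty$ at arbitrary rates, then $D(\hat\theta_R-\hat\theta_{ML})\to0$ in probability.*

Since $\hat\theta_G$ has the same limit, a correctly specified conditional variance is not needed for first-order efficiency. It is enough that the level of the pseudo-variance is tied correctly to the other parameters.

### 3.2 Double-bounded counts

**Proposition 2.** *In Example 3, suppose that the transition probabilities are at least $c>0$ and have bounded continuous derivatives in $\theta$. Suppose also that $\phi$ takes two consecutive values. Then A1–A3 hold.*

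## 4 Efficiency of the PVQMLE

### 4.1 Comparison with the Cramér–Rao bound

All quantities in this section are evaluated at $\theta_0$, and derivatives in $\vartheta$ are taken at fixed $\mu$. Let $I=\mathrm{Var}(S)$ be the exact Fisher information. Let $V=H^{-1}\mathrm{Var}(G)H^{-1}$, with $H=-\mathrm E\,\partial_{\theta'}G$, be the sandwich covariance matrix of $\hat\theta_G$. Define

$$
f^{(3)}_\theta(x,y)=\sum_{j,l}\mathrm{cum}_\theta(X_0,X_j,X_l)e^{-\mathrm i(jx+ly)},\qquad
\Pi_\theta(x,y)=f_\theta(x)f_\theta(y)f_\theta(x+y).
$$

**Theorem 4.** *Assume A1–A4, and let $N\to\infty$ and $T\to\infty$ at arbitrary rates. Then $D(V-I^{-1})D=O(1/N)$, and*

$$
NT\,(V-I^{-1})_{\vartheta\vartheta}\to J_\vartheta^{-1}\Lambda J_\vartheta^{-1},\qquad
\Lambda=\frac1{24\pi^2}\iint_{[-\pi,\pi]^2}\Pi\;\partial_\vartheta\Big(\frac{f^{(3)}}{\Pi}\Big)\,\partial_\vartheta\Big(\frac{f^{(3)}}{\Pi}\Big)^{*}dx\,dy,
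$$

*where $*$ denotes the conjugate transpose.*

The term of order $1/N$ vanishes exactly when the normalized bispectrum $f^{(3)}/\Pi$ has zero derivative in $\vartheta$.

As a check, take independent negative binomial counts with mean $N\mu$ and dispersion index $\vartheta$. Then $f=\mu\vartheta$ and $f^{(3)}=\mu\vartheta(2\vartheta-1)$. The relative excess variance is asymptotic to $4(\vartheta-1)^2/(3\vartheta N\mu)$, in agreement with the leading term of Fisher (1941).

### 4.2 The restricted PVQMLE in INAR models

Let $V_R$ be the sandwich matrix of one term of (4). It is the asymptotic covariance matrix, for fixed $N$, in Theorem 2 of Armillotta and Gorgi (2023). Let $I_R$ be the Fisher information of one transition of (3).

Write $k_j$ for the third cumulant of $F_{j,\theta}$, and put $\kappa=k_0+\mu\sum_{j\ge1}k_j$. Let $\Gamma$ be the covariance matrix of $(X_1,\dots,X_p)$, and let $\dot a=\partial(a_1,\dots,a_p)'/\partial\vartheta'$.

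**Theorem 5.** *In model (3), assume A4 and A5. As $N\to\infty$,*

$$
N(V_R-I_R^{-1})_{\vartheta\vartheta}\to J_\vartheta^{-1}\Lambda_RJ_\vartheta^{-1},\qquad
\Lambda_R=\frac{\kappa^2}{2\sigma^8}\,\dot a'\Gamma\dot a+\frac{\sigma^6}{6}\,\partial_\vartheta\Big(\frac{\kappa}{\sigma^6}\Big)\partial_\vartheta\Big(\frac{\kappa}{\sigma^6}\Big)'.
$$

Consider the INAR(1) model with binomial thinning and Poisson innovations. Here $\vartheta=a$ and

$$
\sigma^2=\mu(1-a^2),\qquad \kappa=\mu(1-a)^2(1+2a),\qquad J_\vartheta=\frac{1+a^2}{(1-a^2)^2}.
$$

Theorem 5 gives

$$
\frac{(V_R)_{aa}}{(I_R^{-1})_{aa}}=1+\frac{\chi(a)+o(1)}{\mathrm E\,Y_t},\qquad
\chi(a)=\frac{(1-a)\{(1-a^2)(1+2a)^2+12a^4\}}{2(1+a^2)(1+a)^3}.\tag{7}
$$

The unrestricted PVQMLE of $a$ has asymptotic variance $1/\min_z\mathrm E[(Y_{t-1}-z)^2/\nu_t]$, by Corollary 2 of Armillotta and Gorgi (2023). This tends to $1-a^2$. The restrictions thus reduce the variance by a factor that tends to $(1+a^2)/(1-a^2)$, and by Theorem 2 no regular estimator gains more in the limit.

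Their simulation uses $a=0.85$ and $\mathrm EY_t=20$. For $T=2000$, the limits above give standard deviations $0.0118$ without the restrictions and $0.0047$ with them. They report root mean squared errors of $0.0119$ and $0.0049$, and $0.0049$ for the MLE. The leading excess variance in (7) is $0.3\%$ for this design.

## 5 Conclusions

For aggregated counts satisfying A1–A4, the Gaussian quasi-likelihood loses only a fraction $O(1/N)$ of the information, however long the series. This proves the large-count efficiency that Armillotta and Gorgi (2023) anticipated for restricted INAR estimation, and extends it to models with hidden states or bounded support. Estimating functions of higher degree reduce the loss to any prescribed power of $1/N$.

The results require independent integer-valued summands with short memory. They do not cover interacting populations, parameters approaching a unit root, or continuous-valued models such as beta autoregressions.

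## Appendix A. Proofs of results

A deterministic tensor *decays rapidly* if its entries are $O((1+\ell)^{-\tau})$ for every $\tau$, where $\ell$ is the diameter of the set of indices. The bound must be uniform in $N$, $T$ and $\theta$.

We write $\kappa_j$ for the $j$th cumulant tensor of $(X_1,\dots,X_T)$, so that $\kappa_2=\Sigma$. A dot denotes the derivative in one coordinate of $\theta$. Put $Z=(Y-N\mu\mathbf 1)/\sqrt N$. The Wick products of orders one to three are

$$
Z_s,\qquad Z_sZ_t-\Sigma_{st},\qquad Z_sZ_tZ_u-\Sigma_{st}Z_u-\Sigma_{su}Z_t-\Sigma_{tu}Z_s-N^{-1/2}\kappa_3(s,t,u).
$$

For a symmetric tensor $A$ of order $j\le3$, let $W_j(A)$ be its contraction with the Wick products of order $j$. The four lemmas used below are proved in Section A.2.

### A.1 Proofs

**Proof of Theorem 1.** Let $\mathcal V$ be the class of local arrays that do not depend on $N$ and are functions of a fixed number of copies. For $v\in\mathcal V$ define the seminorm

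$$
\mathrm{dist}(v)=\inf_{P\in\mathcal P_k}\Big\|\mathrm E\Big[\sum_tv_t\,\Big|\,Y\Big]-P\Big\|_q .
$$

By Lemma 2 it suffices to prove, with $e=(k+1)/2$, that

$$
\mathrm{dist}(v)\le C_v\sqrt T\,N^{-e}\quad\text{for every }v\in\mathcal V.\tag{A.1}
$$

Lemma 1(c) gives (A.1) with $e=0$, which also settles bounded $N$. We show that if (A.1) holds for $e$, then it holds for $\min\{e+1,(k+1)/2\}$.

Let $v$ depend on the first $n\ge k+1$ copies, and put $X^+=\sum_{i\le n}X^i$. Define $\eta^i=\Sigma^{-1}(X^i-\mu\mathbf 1)$. This array is centred and local, and $\mathrm E[\eta^i_sX^{i'}_{s'}]=1\{i=i',s=s'\}$.

Starting from $v^{(-1)}=v$, define for $j=0,\dots,k+1$ and $s=(s_1,\dots,s_j)$

$$
A_j(t,s)=\frac1{j!}\mathrm E\big[v_t^{(j-1)}X^+_{s_1}\cdots X^+_{s_j}\big],\qquad
u^{(j)}_t=\sum_sA_j(t,s)\,\eta^1_{s_1}\cdots\eta^j_{s_j},\qquad v^{(j)}=v^{(j-1)}-u^{(j)} .
$$

The variable $u_t^{(j)}$ is orthogonal to polynomials in $X^+$ of degree below $j$. Also $\mathrm E[u_t^{(j)}X^+_{s_1}\cdots X^+_{s_j}]=j!A_j(t,s)$. By induction, $v^{(j)}_t$ is orthogonal to polynomials in $X^+$ of degree at most $j$.

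In the expansion of $\mathrm{cum}(v_t^{(j-1)},X^+_{s_1},\dots,X^+_{s_j})$ in moments, all terms except $j!A_j(t,s)$ therefore vanish. By Lemma 1(a,b) and induction, $A_j$ decays rapidly and $u^{(j)},v^{(j)}\in\mathcal V$. We bound the terms of

$$
v=v^{(k+1)}+u^{(k+1)}+\sum_{j\le k}u^{(j)}.
$$

(i) Lemma 3, applied with degree $k+1$, gives $\mathrm{dist}(v^{(k+1)})\le C\sqrt TN^{-(k+1)/2}$.

(ii) Take $k+1$ disjoint groups of $\lfloor N/(k+1)\rfloor$ copies, and let $\bar\eta^l$ be the average of $\eta^i$ over group $l$. By exchangeability, replacing each $\eta^l$ by $\bar\eta^l$ in $u^{(k+1)}$ does not change its conditional expectation given $Y$. The new array is $N^{-(k+1)/2}$ times a centred local array. Lemma 1(c) gives $\mathrm{dist}(u^{(k+1)})\le C\sqrt TN^{-(k+1)/2}$.

(iii) The array $u^{(0)}$ is deterministic, so $\mathrm{dist}(u^{(0)})=0$. Let $1\le j\le k$. Since $\sum_{i\le N}\eta^i=\Sigma^{-1}(Y-N\mu\mathbf 1)$, the variable

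$$
P=\sum_{t,s}A_j(t,s)\prod_{l=1}^j\Big(\sum_{i\le N}\eta^i_{s_l}\Big)
$$

belongs to $\mathcal P_k$. Expand the product, and group its terms by the partition $\varpi$ of $\{1,\dots,j\}$ that records which factors use the same copy. Conditioning on $Y$ gives

$$
P=\sum_\varpi N(N-1)\cdots(N-|\varpi|+1)\,\mathrm E\Big[\sum_tu^\varpi_t\,\Big|\,Y\Big],\qquad
u_t^\varpi=\sum_sA_j(t,s)\prod_l\eta_{s_l}^{\varpi(l)},
$$

where $\varpi(l)$ is the number of the block containing $l$. Every $u^\varpi$ lies in $\mathcal V$, and the partition into singletons gives $u^{(j)}$. Hence

$$
\mathrm{dist}(u^{(j)})\le\frac CN\sum_{|\varpi|<j}\mathrm{dist}(u^\varpi)\le C\sqrt TN^{-e-1}.
$$

Finitely many repetitions of this step give $e=(k+1)/2$. $\square$

**Proof of Corollary 1.** A coordinate of $G$ equals

$$
W_1(\sqrt N\dot\mu\,\Sigma^{-1}\mathbf 1)+W_2(Q),\qquad Q=\tfrac12\Sigma^{-1}\dot\Sigma\Sigma^{-1}.\tag{A.2}
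$$

After normalization by $D$, both coefficient tensors have bounded norm. For bounded $N$, the first claim follows from Theorem 1 with $k=0$ and Lemma 4(a).

For large $N$, let $R$ be a coordinate of $D^{-1}(S-G)$. For $j=1,2$, the leading term of $\mathrm E[GW_j(A)]$ in Lemma 4(a) equals $\mathrm E[SW_j(A)]$, by Lemma 4(b). Hence $|\mathrm E[RW_j(A)]|\le CN^{-1/2}|A|$. By Theorem 1, $R$ is within $CN^{-1/2}$ of $\mathcal P_2$. Lemma 4(c) proves the first claim. In particular, $\|D^{-1}S\|_2\le C$.

By Theorem 1 with $k=1$, each coordinate of $D^{-1}S$ is within bounded $L^q$ distance of some $z_0+z'Z$. This linear form is bounded in $L^2$, so $|z_0|+|z|\le C$. By Lemma 1(c) it is bounded in $L^q$. $\square$

**Proof of Theorem 2.** In this proof $Z$ is centred at $\mu_0$. Put $m=\sqrt N(\mu-\mu_0)$, $x=(m,\vartheta')'$ and $x_0=(0,\vartheta_0')'$. Then $D(\theta-\theta_0)=\sqrt T(x-x_0)$.

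*Step 1: the Gaussian estimator.* We have

$$
-2L_T=T^{-1}\log\det\Sigma_\theta+T^{-1}(Z-m\mathbf 1)'\Sigma_\theta^{-1}(Z-m\mathbf 1).
$$

The eigenvalues of $\Sigma_\theta$ lie in $[\delta/4,C]$, so the maximizer has $\hat m=O_p(1)$. For bounded $m$, the derivatives of $L_T$ in $x$ up to order three are bounded by $C(1+|Z|^2/T)$. By Lemma 4(a), $L_T$ and its first two derivatives have variance $O(1/T)$.

Szegő's limit $T^{-1}\log\det\Sigma_\theta\to(2\pi)^{-1}\int\log f_\theta$ and Lemma 1(d) now give, uniformly for bounded $m$,

$$
-2L_T=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\log f_{\mu_0,\vartheta}+\frac{f_{\theta_0}}{f_{\mu_0,\vartheta}}\Big)+\frac{m^2}{f_{\mu_0,\vartheta}(0)}+o_p(1).
$$

By A4, the limit is uniquely minimized at $x_0$ among points with $(\mu_0,\vartheta)\in\Theta$. Thus $\hat x\to x_0$ in probability.

The matrix $H$ depends only on the first two moments, so it is the Fisher information of the Gaussian model. Lemma 1(d) gives $D^{-1}HD^{-1}\to J$. The Hessian of $L_T$ at $x_0$ therefore tends to $-J$ in $L^2$.

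By (A.2), $\Xi$ is $T^{-1/2}$ times the sum of a centred local array. Its cumulants of order $j\ge3$ are $O(T^{1-j/2})$, by Lemma 1(b). Its variance tends to $J$, by Lemma 4(a). Hence $\Xi\xrightarrow d\mathcal N(0,J)$, and a Taylor expansion of the score gives (6) for $\hat\theta_G$.

The bounds on the Hessian and the third derivatives also hold when the true parameter is any $\theta$ with $D(\theta-\theta_0)$ bounded. Uniformly over such $\theta$,

$$
\mathrm E_\theta\big|D^{-1}G(\theta)-\Xi+JD(\theta-\theta_0)\big|\to0.\tag{A.3}
$$

By Corollary 1, (A.3) also holds with $S$ in place of $G$.

*Step 2: local asymptotic normality.* For $0\le s\le1$ put $\theta_s=\theta_0+sD^{-1}u$ and $\ell_s=su'\Xi-s^2u'Ju/2$. Differentiating $\pi_{\theta_s}(y)e^{-\ell_s(y)}$ in $s$ shows that, for every $K$,

$$
\sum_{y:|\Xi(y)|\le K}\big|\pi_{\theta_1}e^{-\ell_1}-\pi_{\theta_0}\big|
\le C_K\int_0^1\mathrm E_{\theta_s}\big|u'\{D^{-1}S(\theta_s)-\Xi+sJu\}\big|\,ds\to0 .
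$$

Since $\Xi$ is tight, (5) follows.

*Step 3: distant parameters.* We follow the scheme of Ibragimov and Has'minskii (1981, Ch. I). Write $\mathcal L(u)=\pi_{\theta_0+D^{-1}u}(Y)/\pi_{\theta_0}(Y)$.

By A4, the derivative of $\theta\mapsto(\mu,\gamma_\theta(0),\dots,\gamma_\theta(j_0))$ at $\theta_0$ is injective for large $j_0$. By compactness and identifiability, we can enlarge $j_0$ so that, for some $c>0$,

$$
|\mu-\mu_0|+\max_{j\le j_0}|\gamma_\theta(j)-\gamma_{\theta_0}(j)|\ge c|\theta-\theta_0|\qquad(\theta\in\Theta).
$$

Let $\theta=\theta_0+D^{-1}u\in\Theta$ and $r=|u|/\sqrt T$. Fix a small $\epsilon>0$.

- If $|m|\ge\epsilon r$, the means of $T^{-1}\sum_tZ_t$ under $\theta$ and $\theta_0$ differ by at least $\epsilon r$.
- Otherwise $r\le2|\vartheta-\vartheta_0|\le C$. The statistic $(T-j)^{-1}\sum_tZ_tZ_{t+j}$ has mean $\gamma_\theta(j)+m^2$ under $\theta$. For some $j\le j_0$, its two means differ by at least $cr/2-\epsilon r-\epsilon^2r^2\ge cr/4$.

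In each case the centred statistic has $L^q$ norm $O(T^{-1/2})$ under both laws, by Lemma 1(c). Thresholding it midway between the means gives an event $\mathcal E$ with $\mathrm P_{\theta_0}(\mathcal E)+\mathrm P_\theta(\mathcal E^c)\le C_q|u|^{-q}$. Therefore, for every $q$,

$$
\mathrm P_{\theta_0}\{\mathcal L(u)\ge4^{-d}\}\le\mathrm P_{\theta_0}(\mathcal E)+4^d\,\mathrm P_\theta(\mathcal E^c)\le C_q|u|^{-q}.\tag{A.4}
$$

*Step 4: the MLE.* For large $T$, every unit cube $\mathcal C$ that meets $D(\Theta-\theta_0)$ lies in $D(\Theta^+-\theta_0)$. For $\epsilon>0$,

$$
\mathrm E_{\theta_0}\big|\nabla_u(\mathcal L+\epsilon)^{1/(2d)}\big|^{2d}\le\mathrm E_\theta|D^{-1}S(\theta)|^{2d}\le C,
$$

by Corollary 1. Morrey's inequality bounds the Hölder-$1/2$ seminorm of a function on $\mathcal C$ by a constant times the $L^{2d}$ norm of its gradient. Letting $\epsilon\downarrow0$, we find that the seminorm $K_{\mathcal C}$ of $\mathcal L^{1/(2d)}$ satisfies $\mathrm EK_{\mathcal C}^{2d}\le C$.

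Let $\mathcal C$ be at distance $\rho\ge1$ from the origin. Choose a $(2\rho)^{-2}$-net of $\mathcal C\cap D(\Theta-\theta_0)$ with at most $C\rho^{2d}$ points. If $\mathcal L\ge1$ somewhere on this set, then either $K_{\mathcal C}>\rho$ or $\mathcal L\ge4^{-d}$ at a point of the net. By (A.4) with $q=4d$, this has probability at most $C\rho^{-2d}$.

The bound is summable over a tiling by unit cubes, so $D(\hat\theta_{ML}-\theta_0)=O_p(1)$. The Hölder bound also makes (5) uniform on compact sets. The quadratic in (5) is uniquely maximized at $J^{-1}\Xi$, which proves (6). $\square$

**Proof of Proposition 1.** Let $\xi_s$ consist of a uniform variable and the forest founded at time $s$, with its birth lags and reporting indicators. The forest is finite. Its probability is a product of continuously differentiable factors on a fixed countable support.

The total numbers of children $O_1,O_2,\dots$ of successive members are iid, with mean at most $1-c$ and bounded moments. If $O_0$ is the number of founders, then for every $\tau$

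$$
\mathrm P(\text{size}>n)\le\mathrm P\Big(O_0+\sum_{l\le n}(O_l-1)>0\Big)\le C_\tau n^{-\tau}.
$$

The score and the time span of the forest are each bounded by a term for the founders plus a sum, over the members, of iid variables with bounded moments. By the Cauchy–Schwarz inequality, both have bounded moments of all orders. This gives A1. It also gives A2, with $\Phi_r$ counting only the forests founded at times $-r,\dots,0$.

For some fixed $j$, consider the two forests made of exactly $j$ and exactly $j+1$ childless founders, all recorded. Both have probability at least some $c'>0$. Use the uniform variable to select from each an event of probability $c'$. Put $w_s=1$ on their union and $B_s=1$ on the second.

Given $w$ and all $\xi_s$ with $w_s=0$, the process $X-wB$ is determined, and the $B_s$ with $w_s=1$ are independent fair coins. This proves A3. $\square$

**Proof of Theorem 3.** Use the coordinates of the proof of Theorem 2. Then

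$$
\frac{Y_t-\lambda_t}{\sqrt N}=Z_t-m-\sum_ja_j(Z_{t-j}-m),\qquad
\frac{\nu_t}N=\sigma^2+\frac1{\sqrt N}\sum_jb_j(Z_{t-j}-m).
$$

Uniformly in $\theta$, we have $C^{-1}\le\nu_t/N\le C(1+\sum_j|Z_{t-j}|)$. Since $1-\sum_ja_j\ge c$, Jensen's inequality applied to $T^{-1}\sum_tN/\nu_t$ shows that the maximizer has $\hat m=O_p(1)$.

For bounded $m$, the derivatives of (4) in $x$ up to order three are uniformly $O_p(1)$. Replacing $\nu_t$ by $N\sigma^2$ changes the criterion and its first two derivatives by $O_p(N^{-1/2})$, uniformly. Since $X$ has AR($p$) autocovariances, the resulting criterion is (2) without its first $p$ prediction terms, up to a constant.

At $\theta_0$, the replacement changes the summands of the score by $N^{-1/2}$ times a centred local array. By Lemma 1(c), the normalized score of (4) is $\Xi+O_p(N^{-1/2}+T^{-1/2})$. Step 1 of the proof of Theorem 2 now gives $D(\hat\theta_R-\theta_0)=J^{-1}\Xi+o_p(1)$. $\square$

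**Proof of Proposition 2.** Let $\xi_t$ contain a fair coin $\iota_t$, a uniform variable $\upsilon_t$ and a random map of the state space. The images of the states under the map are drawn independently from the rows of the transition matrix. The chain is obtained by composing these maps. A map is constant with probability bounded below, so A1 and A2 hold.

Label two states $0$ and $1$ so that $\phi(1)=\phi(0)+1$. Call $t$ selected if $(\iota_{t-1},\iota_t)=(0,1)$. Selected times are never adjacent. Given the coins and the states at all other times, the states at selected times are therefore independent, with laws $\beta_t(j)=\mathrm P(M_t=j\mid M_{t-1},M_{t+1})\ge c^2$.

Put $w_t=1$ if $t$ is selected, $M_t\in\{0,1\}$ and $\upsilon_t\le c^2/\beta_t(M_t)$. Put $B_t=1\{M_t=1\}$. At a selected time, the events $\{w_t=1,B_t=0\}$ and $\{w_t=1,B_t=1\}$ both have conditional probability $c^2$. Hence A3 holds with $\delta=c^2/2$. $\square$

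**Proof of Theorem 4.** Let $\tilde S=D^{-1}S$, $\tilde G=D^{-1}G$ and $\tilde H=D^{-1}HD^{-1}$. By (A.2) and Lemma 4(b), $\tilde H=\mathrm{Cov}(\tilde G,\tilde S)$. Both $\tilde H$ and $\mathrm{Var}(\tilde S)$ tend to $J$.

Let $R^\perp$ be the residual of $R=\sqrt N(\tilde S-\tilde G)$ after linear projection on $\tilde S$. Then

$$
N\,D(V-I^{-1})D=\tilde H^{-1}\mathrm{Var}(R^\perp)\tilde H^{-1}.\tag{A.5}
$$

By Corollary 1, $R$ is bounded in $L^2$, which proves the first claim. Since $J$ is block diagonal, it remains to show that $\mathrm{Var}(R^\perp_\vartheta)\to\Lambda$.

Fix a coordinate of $\vartheta$, so that $G=W_2(Q)$ with $|Q|\le C\sqrt T$. Put $\Psi=(\Sigma^{-1})^{\otimes3}\kappa_3$. Lemma 4(a,b) gives

$$
\begin{aligned}
\mathrm E[(S-G)W_1(A)]&=-N^{-1/2}\langle\kappa_3,Q\otimes A\rangle,\\
\mathrm E[(S-G)W_2(A)]&=O(\sqrt T/N)\,|A|,\\
\mathrm E[(S-G)W_3(A)]&=N^{-1/2}\big\langle A,\ \dot\kappa_3-3(\dot\Sigma\Sigma^{-1}\otimes\mathrm{Id}\otimes\mathrm{Id})\kappa_3\big\rangle+O(\sqrt T/N^{3/2})\,|A|.
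\end{aligned}
$$

The last line uses the six partitions into a pair and a triple. For symmetric $A$, the inner product in that line equals $\langle A,\Sigma^{\otimes3}\dot\Psi\rangle$.

By Theorem 1, this coordinate of $R$ is within $CN^{-1/2}$ of $\mathcal P_3$. Lemma 4(a,c) therefore gives

$$
R=T^{-1/2}\{W_1(z)+\tfrac16W_3(\dot\Psi)\}+O_{L^2}(N^{-1/2}),\qquad z=-\Sigma^{-1}\kappa_3(Q,\cdot).
$$

By Lemma 1(d), the entries of $z$ are bounded and approach a constant away from the ends of the sample. The entries of $\Sigma^{-1}\mathbf 1$ do the same, with limit $1/f(0)\neq0$. So the linear term is a constant multiple of the first coordinate of $\tilde S$, up to $o(1)$ in $L^2$, and the projection removes it.

The cubic term has covariance $O(N^{-1/2})$ with $\tilde G$, and hence with $\tilde S$. For coordinates $l,l'$ of $\vartheta$, we conclude that

$$
\mathrm{Cov}(R^\perp_l,R^\perp_{l'})=\frac1{6T}\langle\partial_l\Psi,\Sigma^{\otimes3}\partial_{l'}\Psi\rangle+o(1).
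$$

By Lemma 1(d), the limit can be computed with the shift-invariant versions of these tensors on $\mathbb Z$. There $\Psi$ has Fourier transform $f^{(3)}/\Pi$, and $\Sigma^{\otimes3}$ acts as multiplication by $\Pi$. Parseval's identity gives $\Lambda$. $\square$

**Proof of Theorem 5.** Let $s$ and $g$ be the exact and quasi-scores of the transition at $t=p+1$, with the $\mu$ coordinate divided by $\sqrt N$. Conditional moments below are given $Y_1,\dots,Y_p$.

The transition score is the score of $p+1$ observations minus a function of $Y_1,\dots,Y_p$. Apply Theorem 1 with $T=p+1$ and $k=3$. It shows that $s$ is within $O(1/N)$ in $L^2$ of its conditional projection on cubic polynomials in $Y_t$.

Let $z=(Y_t-\lambda_t)/\sqrt{\nu_t}$. Let $\varkappa_t=Nk_0+\sum_{j\ge1}k_jY_{t-j}$ be the conditional third cumulant of $Y_t$, and put $\rho=\varkappa_t/\nu_t^{3/2}$. By A5, the conditional cumulant of $z$ of order $j$ is $O(N^{1-j/2})$, uniformly in the past.

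Use the centred basis $m_1=z$, $m_2=z^2-1$, $m_3=z^3-3z-\rho$. Its conditional Gram matrix is

$$
\begin{pmatrix}1&\rho&0\\ \rho&2&6\rho\\0&6\rho&6\end{pmatrix}+O(1/N).
$$

By Lemma 2, the conditional covariances of a coordinate of $s$ with $m_1,m_2,m_3$ are

$$
x_1=\dot\lambda_t/\nu_t^{1/2},\qquad x_2=\dot\nu_t/\nu_t,\qquad x_3=\dot\varkappa_t/\nu_t^{3/2},
$$

with the same normalization as $s$. In every $L^q$, $x_1$ and $x_2$ are $O(1)$ and $x_3$ is $O(N^{-1/2})$. Since $g=x_1m_1+\tfrac12x_2m_2$, solving the normal equations gives

$$
s-g=-\tfrac12\rho x_2m_1-\tfrac12\rho x_1m_2+\tfrac16(x_3-3\rho x_2)m_3+O_{L^2}(1/N).
$$

In every $L^q$, $\nu_t/N\to\sigma^2$ and $\varkappa_t/N\to\kappa$. For a coordinate of $\vartheta$, we also have $x_1=\sigma^{-1}\sum_j\dot a_jZ_{t-j}+o(1)$ and $x_2=\partial\log\sigma^2+o(1)$. Hence

$$
\sqrt N(s-g)=\mathrm{const}\cdot m_1-\frac{\kappa}{2\sigma^4}\Big(\sum_j\dot a_jZ_{t-j}\Big)m_2+\frac{\sigma^3}6\,\partial\Big(\frac\kappa{\sigma^6}\Big)m_3+o_{L^2}(1).
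$$

The $\mu$ coordinate of $s$ is $\sigma^{-1}(1-\sum_ja_j)m_1+o_{L^2}(1)$, so projection on $s$ removes the first term. The other two terms are asymptotically orthogonal to each other and, because $\mathrm EZ_{t-j}=0$, to every coordinate of $s$. Their covariance matrices tend to the two summands of $\Lambda_R$.

Finally, $\mathrm E[gs']=\mathrm E[x_1x_1'+\tfrac12x_2x_2']$ is minus the normalized expected Hessian, and it tends to $J$. The identity (A.5), applied to $s$ and $g$, completes the proof. $\square$

### A.2 Technical lemmas

Assumptions A1–A3 are in force throughout.

**Lemma 1.**

*(a) The array $X$ is local. Sums and products of local arrays are local. If $v$ is a local function of one copy, then $n^{-1/2}\sum_{i\le n}(v^i-\mathrm Ev)$ is local, uniformly in $n$. If $A$ decays rapidly and $v^{[1]},\dots,v^{[j]}$ are local, then so is $\sum_sA(t,s)v^{[1]}_{s_1}\cdots v^{[j]}_{s_j}$.*

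*(b) Joint cumulants of local arrays decay rapidly.*

*(c) Let $\zeta_t$ be centred, with $\|\zeta_t\|_q\le\beta$. Suppose that $\|\zeta_t-\mathrm E_{t,r}\zeta_t\|_q\le C_\tau r^{-\tau}$ for all $r\ge r_0\geq1$ and all $\tau$. Then, for every $\tau$ and every deterministic vector $z$,*

$$
\Big\|\sum_tz_t\zeta_t\Big\|_q\le C|z|\big(\sqrt{r_0}\,\beta+r_0^{-\tau}\big).
$$

*(d) The eigenvalues of $\Sigma$ lie in $[\delta/4,C]$, and $\Sigma^{-1}$ decays rapidly. If $\Omega$ is the $T\times T$ Toeplitz matrix with symbol $1/f$, then for every $\tau$*

$$
|(\Sigma^{-1}-\Omega)_{st}|\le C_\tau\{1+|s-t|+\min(t,T-t)\}^{-\tau}.
$$

**Proof of Lemma 1.** (a) Redrawing the noise outside $[t-r,t+r]$ changes $X_t$ with probability $O(r^{-\tau})$, by A2. Hölder's inequality gives the first two claims, and the Marcinkiewicz–Zygmund inequality gives the third. For the last, discard the terms with some $|s_l-t|>r/2$, and approximate the remaining factors at radius $r/2$.

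(b) A set of $j$ indices with diameter $\ell$ has a gap of length at least $\ell/j$. Approximating each variable at radius $\ell/(3j)$ makes the groups on the two sides independent. Their joint cumulant is then zero.

(c) Write $\zeta_t=\mathrm E_{t,r_0}\zeta_t+\sum_{r\ge r_0}(\mathrm E_{t,r+1}-\mathrm E_{t,r})\zeta_t$. Centred terms of radius $r$ are independent within each residue class of $t$ modulo $2r+1$. By the Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities, their weighted sum has $L^q$ norm at most $C\sqrt r\,|z|$ times their largest $L^q$ norm. Now sum over $r$.

(d) By A3, $\mathrm{Var}(z'X)\ge\delta|z|^2/4$. The upper bound follows from (b).

The decay of the inverse is a case of the lemma of Jaffard (1990), and can be seen directly. With $M=\mathrm{diag}(1,\dots,T)$, the iterated commutators of $M$ with $\Sigma$ have entries $(s-t)^j\Sigma_{st}$ and bounded operator norms. The same then holds for $\Sigma^{-1}$, because $[M,\Sigma^{-1}]=-\Sigma^{-1}[M,\Sigma]\Sigma^{-1}$.

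Finally, $f$ is smooth and at least $\delta/4$, so the Fourier coefficients $\omega(j)$ of $1/f$ decay rapidly. The entries $(\mathrm{Id}-\Sigma\Omega)_{st}=\sum_{u\notin[1,T]}\gamma(s-u)\omega(u-t)$ obey the stated bound. Multiplication by $\Sigma^{-1}$ preserves it. $\square$

**Lemma 2.** *The likelihood $\pi_\theta(y)$ is continuously differentiable in $\theta$. There is a centred local array $g$, a function of the first copy that does not depend on $N$, such that $S=N\,\mathrm E[\sum_tg_t\mid Y]$. Moreover, $\partial_\theta\mathrm E_\theta F(Y)=\mathrm E_\theta[F(Y)S]$ for every $F$ of polynomial growth.*

**Proof of Lemma 2.** For $s\notin[1,T]$, let $X^{(s)}$ be the vector $X^1\in\mathbb Z^T$ after $\xi_s^1$ is replaced by an independent copy $\xi_s^*$. Let $\mathrm E^*$ integrate over $\xi_s^*$, and put

$$
\tilde h_s=\mathrm E^*\big[\{h(\xi_s^1)-h(\xi^*_s)\}1\{X^{(s)}\ne X^1\}\big].
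$$

Exchanging $\xi_s^1$ and $\xi_s^*$ on the event $\{X^{(s)}=X^1\}$ shows that $\mathrm E[h(\xi^1_s)\mid Y]=\mathrm E[\tilde h_s\mid Y]$.

By A2, $\mathrm P(X_t^{(s)}\ne X_t^1)=O(|t-s|^{-\tau})$. Hence $\tilde h_s$ satisfies the locality bounds at $s$, and its norms decrease faster than any power of the distance from $s$ to $[1,T]$. Define $g_t=h(\xi_t^1)$, with $\sum_{s\le0}\tilde h_s$ added to $g_1$ and $\sum_{s>T}\tilde h_s$ added to $g_T$. This array is centred and local.

Fix $N$ and $T$, and let $Y^{[r]}$ be built from $\Phi_r$ in place of $\Phi$. It depends on finitely many noise variables. By A1, $\mathrm P_\theta(Y^{[r]}=y)$ is continuously differentiable, with derivative

$$
N\sum_{s=1-r}^{T+r}\mathrm E\big[1\{Y^{[r]}=y\}h(\xi_s^1)\big].
$$

By A2 and the Cauchy–Schwarz inequality, replacing $Y^{[r]}$ by $Y$ in this sum causes an error that tends to zero uniformly in $\theta$. The probabilities and their derivatives thus converge uniformly, and $\partial_\theta\pi_\theta(y)=N\mathrm E[1\{Y=y\}\sum_tg_t]$.

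For the last claim, $\sum_{|y|>K}|F(y)\partial_\theta\pi_\theta(y)|\le\|S\|_2\,\|F(Y)1\{|Y|>K\}\|_2$. This tends to zero uniformly in $\theta$ as $K\to\infty$, which justifies termwise differentiation. $\square$

**Lemma 3.** *Fix $n$ and $k$, and put $X^+=\sum_{i\le n}X^i$. Let $v$ be a local function of the first $n$ copies. Suppose that every $v_t$ is orthogonal to all polynomials in $X^+$ of degree at most $k$. Then, for all $q\ge2$ and $\epsilon>0$,*

$$
\Big\|\mathrm E\Big[\sum_tv_t\,\Big|\,Y\Big]\Big\|_q\le C\sqrt T\,N^{-(k+1)/2+\epsilon}.
$$

**Proof of Lemma 3.** We may take $N$ large. Let $L=\lceil N^{\epsilon'}\rceil$ with $0<\epsilon'<1/6$. Call a quantity negligible if it is $O(N^{-\tau})$ for every $\tau$. For each $t$ we construct a small and nearly local variable $\zeta_t$ with $\mathrm E[\zeta_t\mid Y]=\mathrm E[v_t\mid Y]$.

*Step 1: construction.* In the first $n$ copies, redraw the noise at the times in $[t-L,t+L]$. Mark the resulting variables with a star, and let $\mathrm E^*$ integrate over the new noise. Put $\Delta=X^{+*}-X^+$ and $\mathcal W=[t-2L,t+2L]\cap[1,T]$.

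Call $c\in\mathbb Z^T$ admissible if it vanishes outside $\mathcal W$ and $\max_s|c_s|\le L$. Let $\mathcal A$ be the event that $\Delta$ is admissible. By A1 and A2, $\mathrm P(\mathcal A^c)$ is negligible.

Let $K_s=\sum_{n<i\le N}w^i_s$ and $U_s=\sum_{n<i\le N}w_s^iB_s^i$. Let $\mathcal H$ be generated by the first $n$ copies, the new noise, and $(X^i-w^iB^i,w^i)_{n<i\le N}$. The vector $Y-U$ is $\mathcal H$-measurable. By A3, the $U_s$ are conditionally independent binomial$(K_s,1/2)$ variables given $\mathcal H$.

Write $\mathsf b_K$ for the binomial$(K,1/2)$ probability function, and put

$$
\mathsf b_K^\circ(u)=\mathsf b_K(u)\,1\{K\ge\delta N/2,\ |u-K/2|\le L\sqrt N\},\qquad
R(c)=\prod_{s\in\mathcal W}\frac{\mathsf b^\circ_{K_s}(U_s-c_s)}{\mathsf b_{K_s}(U_s)} .
$$

A shift by at most $L$ keeps the support of $\mathsf b_K^\circ$ inside $[0,K]$. Hence, for admissible $c$ and bounded $F$,

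$$
\mathrm E[R(0)F(Y+c)\mid\mathcal H]=\mathrm E[R(c)F(Y)\mid\mathcal H].
$$

Exchanging the old and new noise preserves $\mathcal A$ and $R(0)$, and it maps $(v_t,Y)$ to $(v_t^*,Y+\Delta)$. Therefore

$$
\mathrm E[v_t1_{\mathcal A}R(0)F(Y)]=\mathrm E[v_t^*1_{\mathcal A}R(0)F(Y+\Delta)]=\mathrm E[v_t^*1_{\mathcal A}R(\Delta)F(Y)].
$$

It follows that

$$
\zeta_t=\mathrm E^*\big[v_t\{1-1_{\mathcal A}R(0)\}+v_t^*1_{\mathcal A}R(\Delta)\big]\tag{A.6}
$$

has the same conditional expectation given $Y$ as $v_t$. In particular, it is centred.

*Step 2: size.* Extend $\psi_K=\log\mathsf b_K$ to real arguments by the gamma function. For $\delta N/2\le K\le N$ and $|u-K/2|\le2L\sqrt N$, the standard bounds on polygamma functions give

$$
|\psi_K'(u)|\le CL/\sqrt N,\qquad|\psi_K^{(j)}(u)|\le CN^{1-j}\le CN^{-j/2}\quad(j\ge2).
$$

An admissible $c$ has $\sum_s|c_s|\le5L^2$, and $L^3/\sqrt N\to0$. Thus $0\le R(c)\le2$ for large $N$.

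Let $\mathcal B$ be the event that $K_s\ge\delta N/2$ and $|U_s-K_s/2|\le L\sqrt N/2$ for all $s\in\mathcal W$. By Hoeffding's inequality, $\mathrm P(\mathcal B^c)$ is negligible. On $\mathcal B$, for admissible $c$,

$$
R(c)=\exp\sum_{s\in\mathcal W}\{\psi_{K_s}(U_s-c_s)-\psi_{K_s}(U_s)\}.
$$

On the real cube $[-L,L]^{\mathcal W}$, the partial derivatives of order $j$ of the right-hand side are at most $C(L/\sqrt N)^j$. Its Taylor polynomial $P$ of degree $k$ at zero therefore satisfies $|R(c)-P(c)|\le C(L^3/\sqrt N)^{k+1}$.

The polynomial $P$ has $O(L^k)$ bounded coefficients, which do not involve the new noise. By Hölder's inequality, the contributions of $\mathcal A^c$ and $\mathcal B^c$ are negligible. Hence

$$
\zeta_t=1_{\mathcal B}\,\mathrm E^*\big[v_t^*P(X^{+*}-X^+)\big]+O_{L^q}\big((L^3/\sqrt N)^{k+1}\big).
$$

We claim that the first term is negligible in $L^q$. After expanding $P$ in $X^{+*}$, it suffices to show, for $l\le k$, that

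$$
\mathrm E\big[v_tX^+_{s_1}\cdots X^+_{s_l}\,\big|\,\text{noise outside }[t-L,t+L]\big]\tag{A.7}
$$

is negligible in every $L^q$.

Put $\ell=\lfloor L/(k+1)\rfloor$. For some $j\in\{0,\dots,k\}$, no distance $|s_i-t|$ lies in $(j\ell,(j+1)\ell]$. Call $v_t$ and the factors with $|s_i-t|\le j\ell$ inner, and call the rest outer.

Approximate every factor at radius $\ell/3$, at a negligible cost. The inner product is then independent of the pair formed by the outer product and the conditioning noise. So (A.7) equals the expectation of the inner product times the conditional expectation of the outer one, up to a negligible error. The original inner product has expectation zero, by hypothesis. This proves the claim, and

$$
\|\zeta_t\|_q\le C(L^3/\sqrt N)^{k+1}.
$$

*Step 3: summation.* Let $r\ge4L$, and redraw all the noise outside $[t-r,t+r]$. The variables $v_t$ and $v_t^*$ change by $O(r^{-\tau})$ in $L^q$.

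The integers $K_s,U_s$ with $s\in\mathcal W$, and $\Delta_s$ with $|s-t|\le r/2$, are unchanged except with probability $O(Nr^{1-\tau})$. For $|s-t|>r/2$, all $\Delta_s$ vanish both before and after the redraw, except with probability $O(r^{1-\tau})$.

Since $N\le r^{1/\epsilon'}$ and $R\le2$, formula (A.6) gives $\|\zeta_t-\mathrm E_{t,r}\zeta_t\|_q\le C_\tau r^{-\tau}$ for every $\tau$. Lemma 1(c), with $r_0=4L$, now yields

$$
\Big\|\mathrm E\Big[\sum_tv_t\,\Big|\,Y\Big]\Big\|_q\le\Big\|\sum_t\zeta_t\Big\|_q\le C\sqrt{TL}\,(L^3/\sqrt N)^{k+1}.
$$

Taking $\epsilon'$ small enough completes the proof. $\square$

**Lemma 4.** *Let $1\le j,l\le3$, and let $A,\tilde A$ be symmetric tensors of orders $j,l$.*

*(a) The moment $\mathrm E[W_j(A)W_l(\tilde A)]$ is a sum over the partitions of the $j+l$ indices in which every block meets both groups. A partition with $n$ blocks contributes $O(N^{n-(j+l)/2})|A||\tilde A|$. In particular,*

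$$
\mathrm E[W_j(A)W_l(\tilde A)]=1\{j=l\}\,j!\,\langle A,\Sigma^{\otimes j}\tilde A\rangle+O(N^{-1/2})|A||\tilde A|.
$$

*(b) Each coordinate of the score satisfies $\mathrm E[SW_j(A)]=N^{1-j/2}\langle A,\dot\kappa_j\rangle$, and $\dot\kappa_j$ decays rapidly.*

*(c) Let $k\le3$, and let $R$ be centred and within $L^2$ distance $\epsilon$ of $\mathcal P_k$. Suppose that $|\mathrm E[RW_j(A)]|\le\epsilon|A|$ for all $j\le k$ and all $A$. If $N$ exceeds a constant, then $\|R\|_2\le C\epsilon$.*

**Proof of Lemma 4.** (a) The diagram formula (Giraitis and Surgailis, 1986) expresses the expectation of a product of two Wick products as a sum, over these partitions, of products of cumulants.

A block of size $m$ contributes $N^{1-m/2}\kappa_m$. View $\kappa_m$ as a matrix from the indices of the block in one group to those in the other. By Lemma 1(b), its absolute row and column sums are bounded, and so is its operator norm. The same holds for the tensor product over the blocks. The terms of order $N^0$ are exactly the pairings.

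(b) Hold the coefficients of $W_j(A)$ fixed, and differentiate its expectation by Lemma 2. This gives the identity. For $N=1$, it shows that $\dot\kappa_j(s)=\sum_t\mathrm{cum}(g_t,X_{s_1},\dots,X_{s_j})$, which decays rapidly by Lemma 1(b).

(c) Every centred element of $\mathcal P_k$ has the form $\sum_{j\le k}W_j(A_j)$. By (a) and Lemma 1(d), its $L^2$ norm is comparable to $\sum_j|A_j|$ once $N$ exceeds a constant. The projection of $R$ on $\mathcal P_k$ therefore has norm at most $C\epsilon$, and the residual has norm at most $\epsilon$. $\square$
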